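\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Optimal Defense Strategies Against Stealthy Attackers with Control Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the operator of a linear Gaussian cyber-physical system who commits to a controller and an attack detector. An attacker then corrupts sensors and actuators in order to hold the state near a target, subject to a bound on the probability of an alarm. We determine the best long-run average cost that the operator can guarantee over all nonlinear, time-varying and randomized controllers and detectors. We assume that the operator knows the attacker's access and quadratic objective, that the attacker observes all sensors and past inputs, that an alarm does not remove the attacker, and that the attack channel has no invariant zero on the unit circle. The plant may be unstable, and every sensor may be compromised. The value of the game is given by a semidefinite program. For small alarm probabilities, it is approached by a linear time-invariant controller and a whiteness test against which not attacking is asymptotically optimal. We characterize this deterrence property by linear equations and one linear matrix inequality. If no attack has zero bias, the defense does not depend on the attacker's target. If only sensors are attacked and the two players have proportional state weights, the value is the nominal LQG cost.
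\end{abstract}

\section{Introduction}
An attacker who has entered the feedback loop of a cyber-physical system (CPS) often wants to use the plant rather than destroy it. Chen, Kar, and Moura~\cite{ChenObj,Chen} modeled such an attacker by a target state and a quadratic cost. In~\cite{Chen}, they designed attacks against a fixed LQG controller and a fixed $\chi^2$ detector, under a bound on the bias that the attack adds to the Kalman filter innovation. They left the operator's side of the problem, and the resulting game, to future work.

Detection alone does not answer the operator's question. Some attacks create no bias~\cite{Pasqualetti}. Others create a large bias but preserve the distribution of the innovations, so that no test can see them~\cite{Guo}. Work on optimal stealthy attacks, including~\cite{Bai} and, more recently,~\cite{Zhou}, concentrates on the attacker's design problem. On the side of the defense, watermarking~\cite{Satchidanandan} relies on an input that is hidden from the attacker, and reference~\cite{Hashemi} tunes estimator and controller gains to limit what an attacker can reach. Reference~\cite{Li} analyzes an LQG game with an adversary who manipulates state observations. The closest work in this literature is that of Sayin and Ba\c{s}ar~\cite{Sayin}, who also exploit the attacker's control objective. There, the attacker replaces the controller, and the defender designs linear-plus-noise signals for trusted sensors. Here, the operator keeps the controller and cannot trust the sensors.

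Our approach borrows from mechanism design without money. Jackson and Sonnenschein~\cite{Jackson} enforce truthful reports by testing their empirical distribution, and Escobar and Toikka~\cite{Escobar} extend such tests to Markov types. Renault, Solan, and Vieille~\cite{Renault} describe equilibrium payoffs in a sender-receiver game through the misreports that preserve the law of the reports. Their condition is related to Rochet's cyclical monotonicity~\cite{Rochet}. These three papers treat finitely many exogenous states. Delegation with Gaussian states appears in~\cite{Frankel,YiChen}, again without a controlled plant. We take from this literature the idea of comparing the truth with undetectable lies, together with the revelation principle~\cite{Myerson}.

This paper solves the game in which the operator moves first and the attacker responds. The operator may use any controller and any detector. We consider long-run average costs, a known attacker objective, and attack channels without invariant zeros on the unit circle. We show three things.
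\begin{enumerate}
\item A linear closed loop leaves the attacker no profitable undetectable steady-state attack if and only if it satisfies certain linear equations and one linear matrix inequality (Theorem~\ref{thm:deter}).
\item No defense guarantees a lower cost than the best such closed loop, with ties resolved against the operator. In particular, nonlinearity, randomization, punishment after an alarm, and toleration of some attacks do not improve the value (Theorem~\ref{thm:value}).
\item The value is given by a semidefinite program (Lemma~\ref{lem:sdp}). It is approached by a Kalman filter, a stable linear filter of order at most twice that of the plant, and a whiteness test. Against this defense, the attacker has asymptotically nothing to gain by attacking (Theorem~\ref{thm:value}).
\end{enumerate}
To our knowledge, this is the first exact solution of the game. It shows that a controller can make useful feedback possible even when every sensor is compromised and the attacker knows the whole defense.

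Section~\ref{sec:background} defines the game. Section~\ref{sec:steady} describes the attacks that remain undetectable in steady state. Section~\ref{sec:deter} characterizes the closed loops that deter them, and Section~\ref{sec:defense} gives the optimal defense. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes. Proofs of the lemmas are in the appendix.

\section{Background}\label{sec:background}
\subsection{Notation}
For a vector or matrix $X$, let $\|X\|_Q^2=\trace(X^TQX)$. The range and null space of $M$ are $\mathscr{R}(M)$ and $\mathscr{N}(M)$. A matrix is stable if its eigenvalues lie in the open unit disk. A sequence is \emph{white} if it is i.i.d.\ $\mathcal{N}(0,I)$. Matrices may have zero rows or columns, in which case conditions on them are vacuous.

\subsection{System Model}
For $t=0,\dots,N$, we use the model of~\cite{Chen}:
\begin{equation}
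x_{t+1}=Ax_t+Bu_t+\Gamma e_t+w_t,\qquad y_t=Cx_t+\Psi e_t+v_t,
\end{equation}
with $x_t\in\mathbb{R}^n$, $y_t\in\mathbb{R}^p$, and attack $e_t$. The attacker acts on the plant through the plant's own actuators, so $\Gamma=B\Delta$ for some $\Delta$. The input that is actually applied is $\wt u_t=u_t+\Delta e_t$. The matrices $B$ and $\left[\begin{smallmatrix}\Delta\\ \Psi\end{smallmatrix}\right]$ are injective, $(A,B)$ is controllable, and $(A,C)$ is observable.

The noises are independent i.i.d.\ centered Gaussian sequences with covariances $\Sigma_w,\Sigma_v\succ0$. The initial state is independent of them and has distribution $\mathcal{N}(0,P)$, where $P$ is the steady-state prediction error covariance. We scale the outputs so that $CPC^T+\Sigma_v=I$. The Kalman gain is then $K=PC^T$, and the filtering error covariance is $\wh P=P-KK^T$.

\begin{assumption}\label{ass:zeros}
The rank of $\left[\begin{smallmatrix}A-zI&\Gamma\\ C&\Psi\end{smallmatrix}\right]$ at every $z$ with $|z|=1$ equals its maximal rank over $z\in\mathbb{C}$.
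\end{assumption}
\noindent This assumption is in force throughout the paper.

A \emph{defense} consists of a controller and a detector. The controller chooses $u_t$ as a measurable function of $y_0,\dots,y_t$ and a private random seed. The detector decides whether to raise an alarm as a measurable function of $y_0,\dots,y_N$ and the same seed. The controller may react to suspicious data in any way, but the attacker keeps access until time $N$. The operator's cost is
\begin{equation}
J_D=\frac1N\,\E\sum_{t=0}^{N-1}\left(\|x_t\|_{Q'}^2+\|\wt u_t\|_{R'}^2\right),\qquad Q',R'\succ0 .
\end{equation}

\subsection{Attacker Model}
The attacker knows the model and the defense, but not the operator's seed. Let $\wt y_t=Cx_t+v_t$ be the unaltered measurement. An \emph{attack} $\gamma$ chooses $e_t$ as a measurable function of $\wt y_0,\dots,\wt y_t$, of $u_0,\dots,u_{t-1}$, and of a private seed. The attacker's cost is
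\begin{equation}
J_A=\frac1N\,\E\sum_{t=0}^{N}\|x_t-x^*\|_Q^2,\qquad Q\succ0 .
\end{equation}
The operator knows $\Delta$, $\Psi$, $Q$, and $x^*$.

\subsection{The Attack Channel}
Let $\wt x_t$ be the Kalman estimate computed from $(\wt y,\wt u)$, with innovation $\omega_t$. Let $\wh x_t$ be the estimate computed from $(y,u)$, with innovation $\nu_t$. Both filters start from the prediction $0$, and
\begin{equation}\label{eq:filters}
\wt x_{t+1}=A\wt x_t+B\wt u_t+K\omega_{t+1},\qquad
\wh x_{t+1}=A\wh x_t+Bu_t+K\nu_{t+1}.
\end{equation}
The attacker can compute $\omega_t$. The sequence $\omega$ is white and does not depend on the strategies. All decisions up to time $t$ are functions of $\omega_0,\dots,\omega_t$ and the seeds, and the error $x_t-\wt x_t\sim\mathcal{N}(0,\wh P)$ is independent of these variables. We may therefore replace $x_t$ by $\wt x_t$ in both costs, at the price of additive constants that tend to $\trace(Q'\wh P)$ and $\trace(Q\wh P)$.

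Define the bias $\epsilon_t=\nu_t-\omega_t$, the gap $d_t=\wh x_t-\wt x_t$, and the gap $g_t=\wh x_{t|t-1}-\wt x_{t|t-1}$ between the predictions. Then $g_0=0$ and
\begin{equation}\label{eq:channel}
\epsilon_t=\Psi e_t-Cg_t,\qquad d_t=g_t+K\epsilon_t,\qquad g_{t+1}=Ad_t-\Gamma e_t .
\end{equation}
We call~\eqref{eq:channel} the \emph{attack channel}. It does not involve the controller.

\subsection{Problem Statement}
Fix a defense and a level $\alpha_N\in[0,1]$ for each horizon $N$. An attack is \emph{feasible} if its alarm probability is at most $\alpha_N$. A \emph{best response} is a sequence of feasible attacks, one for each $N$, whose costs $J_A$ are finite and exceed the infimum over feasible attacks by $o(1)$. The defenses and levels \emph{guarantee} a cost $c$ if a best response exists and every best response satisfies $\limsup_N J_D\le c$.

Our problem is to find the infimum of the costs that can be guaranteed, and defenses that approach it.

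\section{Steady Attacks}\label{sec:steady}
A \emph{steady attack} $\tau$ is a jointly stationary Gaussian process $(\omega_t,\nu_t,g_t,e_t)_{t\in\mathbb{Z}}$ with the following properties. It satisfies~\eqref{eq:channel} with $\epsilon=\nu-\omega$. Both $\omega$ and $\nu$ are white. Finally, $\omega_t$ is independent of all variables with time index less than $t$, and hence also of $g_t$. The processes $g$ and $e$ may have nonzero means.

The restriction to Gaussian processes costs nothing. We will see that steady attacks describe the limiting second moments of arbitrary attacks that pass a whiteness test. The next lemma shows that they use only a stable part of the channel.

\begin{lemma}\label{lem:reduce}
There exist matrices $V\in\mathbb{R}^{n\times r}$ and $S\in\mathbb{R}^{p\times q}$ with orthonormal columns, a stable matrix $F$, and matrices $G,H,E,E_1,E_2$, such that $(F,[G\ H])$ is controllable and the following hold.
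\begin{enumerate}
\item Every solution of
\begin{equation}\label{eq:reduced}
\zeta_{t+1}=F\zeta_t+G\eta_t+Ha_t
\end{equation}
gives a solution of~\eqref{eq:channel} through $g_t=V\zeta_t$, $e_t=Eg_t+E_1\eta_t+E_2a_t$, and $\epsilon_t=S\eta_t$.
\item Every steady attack has this form, with $(\zeta_t,\eta_t,a_t)$ a fixed linear function of $(g_t,e_t)$.
\item The input $a_t$ has dimension zero if and only if no nonzero attack keeps the bias at zero forever from $g_0=0$.
\end{enumerate}
\end{lemma}

The proof constructs these matrices. The input $a_t$ generates attacks with zero bias, which is the kind studied in~\cite[Sec.~IV]{Chen}. The input $\eta_t$ alters the innovation in the directions $\mathscr{R}(S)$. When $a_t$ has dimension zero, we say that the channel is \emph{left invertible}. If all sensors and no actuators are attacked, $A$ is stable, and $(A,AK)$ is controllable, we may take $V=I$, $S=I$, $F=A$, and $G=AK$.

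\section{Deterrent Closed Loops}\label{sec:deter}
A \emph{response} $\rho$ consists of a pair $(\bar x,\bar u)$ and square-summable matrix sequences $(X_j,U_j)_{j\ge0}$ with
\begin{equation}
\bar x=A\bar x+B\bar u,\qquad X_0=K,\qquad X_{j+1}=AX_j+BU_j .
\end{equation}
It describes the linear closed loop
\begin{equation}\label{eq:loop}
\wh x_t=\bar x+\sum_{j\ge0}X_j\nu_{t-j},\qquad u_t=\bar u+\sum_{j\ge0}U_j\nu_{t-j}.
\end{equation}
Without an attack, this closed loop costs the operator
\begin{equation}
\mathcal{J}(\rho)=\trace(Q'\wh P)+\|\bar x\|_{Q'}^2+\|\bar u\|_{R'}^2+\sum_{j\ge0}\left(\|X_j\|_{Q'}^2+\|U_j\|_{R'}^2\right).
\end{equation}
A steady attack $\tau$ does not change the law of $\wh x$, and it gives $\wt x_t=\wh x_t-d_t$. It therefore raises the attacker's cost by
\begin{equation}\label{eq:loss}
\mathcal{L}(\rho,\tau)=\E\|d_t\|_Q^2-2(\bar x-x^*)^TQ\,\E d_t-2\sum_{j\ge0}\trace\left(X_j^TQ\,\E[d_t\nu_{t-j}^T]\right).
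\end{equation}
We call $\rho$ \emph{deterrent} if $\mathcal{L}(\rho,\tau)\ge0$ for every steady attack $\tau$. Since $\mathcal{L}$ is continuous and affine in $\rho$, the deterrent responses form a closed convex set. Define
\begin{equation}\label{eq:Z}
Z_j=\sum_{i\ge0}(F^T)^iV^TQX_{j+i},\qquad Y=Z_1S .
\end{equation}

\begin{theorem}[Deterrence Criterion]\label{thm:deter}
A response is deterrent if and only if it satisfies the following conditions.
\begin{itemize}
\item[(D1)] $H^T(I-F^T)^{-1}V^TQ(\bar x-x^*)=0$.
\item[(D2)] $H^TZ_j=0$ for all $j\ge1$.
\item[(D3)] $Y^TG$ is symmetric and, for some symmetric $\Theta$,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}F^T\\G^T\\H^T\end{bmatrix}\Theta\begin{bmatrix}F&G&H\end{bmatrix}
+\begin{bmatrix}V^TQV-\Theta&-F^TY&0\\-Y^TF&-Y^TG&0\\0&0&0\end{bmatrix}\succeq0 .
\end{equation}
\end{itemize}
\end{theorem}

Conditions (D1) and (D2) say that attacks with zero bias gain nothing. Condition (D3) excludes every other undetectable attack, although it involves the closed loop only through the finite matrix $Y$.

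We use the Kalman--Yakubovich--Popov lemma in the form of~\cite[Thm.~2]{Rantzer}. Let $F$ be stable, let $(F,\mathcal{B})$ be controllable, and let $s(\zeta,f)$ be a real quadratic form. Its Hermitian extension is nonnegative at $((zI-F)^{-1}\mathcal{B}f,f)$ for all $|z|=1$ and all complex $f$ if and only if there is a symmetric $\Theta$ with
\[
s(\zeta,f)+(F\zeta+\mathcal{B}f)^T\Theta(F\zeta+\mathcal{B}f)-\zeta^T\Theta\zeta\ge0\quad\text{for all real }\zeta,f .
\]

\begin{IEEEproof}[Proof (Theorem~\ref{thm:deter})]
We first rewrite $\mathcal{L}$. Represent a steady attack as in Lemma~\ref{lem:reduce}, so that $d_t=V\zeta_t+KS\eta_t$. Put $W_j=\E[\zeta_t\nu_{t-j}^T]$ and $M_j=\E[a_t\nu_{t-j}^T]$. Both $\nu_t$ and $\omega_t$ are uncorrelated with past values of $\nu$, so $\E[\eta_t\nu_{t-j}^T]=0$ for $j\ge1$. For these $j$, it follows that
\[
\E[d_t\nu_{t-j}^T]=VW_j,\qquad W_{j+1}=FW_j+HM_j .
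\]
Since $V^TQX_j=Z_j-F^TZ_{j+1}$ and $Z_j\to0$, the terms with $j\ge1$ in the last sum of~\eqref{eq:loss} telescope to
\[
\trace(Z_1^TW_1)+\sum_{j\ge1}\trace(Z_{j+1}^THM_j).
\]
Also $W_1=\E[\zeta_{t+1}\nu_t^T]$. By~\eqref{eq:reduced}, the whole sum equals
\begin{equation}\label{eq:tele}
\E\left[\nu_t^T\left(K^TQd_t+Z_1^T(F\zeta_t+G\eta_t)\right)\right]+\sum_{j\ge0}\trace(Z_{j+1}^THM_j).
\end{equation}

Because $\omega_t$ is independent of $\zeta_t$, we have $\E[\nu_t\zeta_t^T]=S\,\E[\eta_t\zeta_t^T]$. The vectors $\nu_t$ and $\omega_t$ have the same covariance and the same component orthogonal to $\mathscr{R}(S)$. That component is therefore uncorrelated with $\eta_t=S^T(\nu_t-\omega_t)$. Equating the covariances of $S^T\nu_t$ and $S^T\nu_t-\eta_t$ then gives
\[
\E[\nu_t\eta_t^T]=S\left(\tfrac12\E[\eta_t\eta_t^T]+\Omega\right)
\]
for a skew-symmetric matrix $\Omega$. Finally, $\E\eta_t=0$, so $\E d_t=V(I-F)^{-1}H\,\E a_t$. When we substitute these identities into~\eqref{eq:tele} and~\eqref{eq:loss}, the terms containing $K$ cancel. The result is
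\begin{equation}\label{eq:identity}
\begin{split}
\mathcal{L}(\rho,\tau)={}&\E s_Y(\zeta_t,\eta_t)-2\trace(Y^TG\Omega^T)-2\sum_{j\ge0}\trace(Z_{j+1}^THM_j)\\
&-2(\bar x-x^*)^TQV(I-F)^{-1}H\,\E a_t,
\end{split}
\end{equation}
where
\[
s_Y(\zeta,\eta)=\|V\zeta\|_Q^2-2\eta^TY^TF\zeta-\eta^TY^TG\eta .
\]

\textit{(If)} Under (D1)--(D3), only the first term of~\eqref{eq:identity} remains. Inequality~\eqref{eq:lmi} gives $s_Y(\zeta_t,\eta_t)\ge\zeta_t^T\Theta\zeta_t-\zeta_{t+1}^T\Theta\zeta_{t+1}$. The right side has mean zero by stationarity.

\textit{(Only If)} We use four families of steady attacks, specified through $(\eta,a)$ and a small real parameter $\theta$. In the first three, $\E s_Y=O(\theta^2)$, so the term of~\eqref{eq:identity} that is linear in $\theta$ must vanish.

Taking $\eta_t=0$ and $a_t=\theta a$, with $a$ an arbitrary constant, gives (D1). Taking $\eta_t=0$ and $a_t=\theta T\omega_{t-j}$, with $T$ and $j\ge0$ arbitrary, gives (D2). Next let $o_t=S^T\omega_t$ and take $a_t=0$ and $\eta_t=(e^{\theta T}-I)o_t$, with $T$ skew-symmetric. Then $\nu$ is white and $\Omega=-\theta T+O(\theta^2)$. Hence $Y^TG$ is symmetric. We now know that $\mathcal{L}=\E s_Y$ for every steady attack.

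For the fourth family, let $R_\phi$ be the rotation of $\mathbb{R}^2$ by an angle $\phi$, and let $T_1,T_2$ be real matrices with two columns. Define
\begin{equation}
\begin{bmatrix}o_t+\eta_t\\ b_{t+1}\end{bmatrix}
=\begin{bmatrix}I&0\\0&R_\phi\end{bmatrix}
\exp\left(\theta\begin{bmatrix}0&T_1\\-T_1^T&0\end{bmatrix}\right)
\begin{bmatrix}o_t\\ b_t\end{bmatrix},\qquad a_t=\theta T_2b_t .
\end{equation}
The matrix in this recursion is orthogonal. Thus $b_t$ has a stationary version with law $\mathcal{N}(0,I_2)$, independent of $\omega_t,\omega_{t+1},\dots$ and of the component of $\omega$ orthogonal to $\mathscr{R}(S)$. For $l\le t$, the map from $(b_l,o_l,\dots,o_t)$ to $(o_l+\eta_l,\dots,o_t+\eta_t,b_{t+1})$ is orthogonal. Hence $\nu=\omega+S\eta$ is white, and we have a steady attack.

As $\theta\to0$, the autocovariances of $(\eta,a)/\theta$ stay uniformly bounded. At each lag, they converge to those of $(T_1b_t,T_2b_t)$ with $b_{t+1}=R_\phi b_t$. This limit is the random sinusoid $\operatorname{Re}(f\beta e^{\mathrm{i}\phi t})$, where $\beta$ has independent standard normal real and imaginary parts. By the choice of $T_1,T_2$, the vector $f$ is an arbitrary complex vector.

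Since $F$ is stable, $\theta^{-2}\E s_Y$ converges to its value for the sinusoid. That value is the Hermitian extension of $s_Y$ at the input $f$ and the state $(e^{\mathrm{i}\phi}I-F)^{-1}[G\ H]f$. It is nonnegative for all $f$ and $\phi$, so the Kalman--Yakubovich--Popov lemma gives~\eqref{eq:lmi}.
\end{IEEEproof}

We must also account for attacks that leave the attacker indifferent but may harm the operator. Consider the closed loop that the attacker would choose. Let $\|x\|_{P^\circ}^2$ be the minimum of $\sum_{j\ge0}\|x_j\|_Q^2$ over trajectories of $(A,B)$ from $x_0=x$. Its optimal feedback is
\[
L^\circ=-(B^TP^\circ B)^{-1}B^TP^\circ A,
\]
and $A+BL^\circ$ is stable because $Q\succ0$. Let $\rho^\circ$ be the response with $X_j^\circ=(A+BL^\circ)^jK$ and $U_j^\circ=L^\circ X_j^\circ$, whose equilibrium $\bar x^\circ$ is the one closest to $x^*$ in the $Q$-norm.

Let $\mathcal{S}_0$ be the subspace of vectors $v\in\mathbb{R}^p$ for which some input drives~\eqref{eq:channel} from $g_0=0$ with
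\begin{equation}\label{eq:S0}
(\epsilon_0,\epsilon_1,\epsilon_2,\dots)=(v,0,0,\dots),\qquad d_j=X_j^\circ v\quad(j\ge0).
\end{equation}
In these directions, the attacker can produce his or her ideal reaction to an innovation without the operator's help. For example, if $\Gamma=0$, then $v\in\mathcal{S}_0$ requires $U_j^\circ v=0$ for all $j$. Let the columns of $S_0$ be an orthonormal basis of $\mathcal{S}_0$.

\begin{lemma}\label{lem:ties}
\begin{enumerate}
\item The response $\rho^\circ$ is deterrent. If $\mathcal{L}(\rho^\circ,\tau)=0$, then $\epsilon_t\in\mathcal{S}_0$ and
\begin{equation}\label{eq:tie}
d_t=\sum_{j\ge0}X_j^\circ\epsilon_{t-j},\qquad \Delta e_t=-\sum_{j\ge0}U_j^\circ\epsilon_{t-j}.
\end{equation}
\item There is a steady attack $\tau_0$ satisfying~\eqref{eq:tie} in which $\nu$ is obtained from $\omega$ by replacing $S_0^T\omega$ with an independent white sequence. It has $\mathcal{L}(\rho,\tau_0)=0$ for every response $\rho$.
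\end{enumerate}
\end{lemma}

\section{Optimal Defense}\label{sec:defense}
\subsection{The Design Problem}
Define
\begin{equation}\label{eq:design}
J^*=\min\left\{\mathcal{J}(\rho):\ \rho\text{ satisfies (D1)--(D3)},\ X_jS_0=X_j^\circ S_0\text{ for all }j\right\}.
\end{equation}
The feasible set is closed and convex and contains $\rho^\circ$. The cost is a squared Hilbert norm plus a constant, so there is a unique minimizer $\rho^*$.

To make the problem finite-dimensional, consider square-summable vector sequences satisfying, for $j\ge0$,
\begin{equation}\label{eq:aux}
x_{j+1}=Ax_j+Bu_j,\qquad z_{j+1}=V^TQx_{j+1}+F^Tz_{j+2},\qquad H^Tz_{j+1}=0 .
\end{equation}
Let $\mathcal{W}\subseteq\mathbb{R}^{n+r}$ be the subspace of their initial values $(x_0,z_1)$. Minimizing $\sum_j(\|x_j\|_{Q'}^2+\|u_j\|_{R'}^2)$ from a given initial value is a deterministic linear quadratic problem with equality constraints. Its value is a quadratic form on $\mathcal{W}$, which we represent by a matrix $\Pi\succeq0$.

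Let $[S_0\ S_1]$ be an orthogonal matrix, and let $Z_1^\circ$ be the matrix $Z_1$ of $\rho^\circ$. Let $J_0$ be the minimum of $\|\bar x\|_{Q'}^2+\|\bar u\|_{R'}^2$ over equilibria satisfying (D1), and let $J_1=\sum_j(\|X_j^\circ S_0\|_{Q'}^2+\|U_j^\circ S_0\|_{R'}^2)$.

\begin{lemma}\label{lem:sdp}
The value $J^*$ is given by the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{split}
J^*={}&\trace(Q'\wh P)+J_0+J_1+\min_{Z,\Theta}\left\|\begin{bmatrix}K\\Z\end{bmatrix}S_1\right\|_\Pi^2\\
\text{s.t. }&\mathscr{R}\left(\begin{bmatrix}K\\Z\end{bmatrix}S_1\right)\subseteq\mathcal{W},\qquad ZS_0=Z_1^\circ S_0,\qquad (ZS,\Theta)\text{ satisfies (D3)}.
\end{split}
\end{equation}
The sequence $(X_j^*S_1,U_j^*S_1)$ is the impulse response of a stable system of order at most $n+r$.
\end{lemma}

For $0<\theta<1$, let $\rho^\theta$ have the equilibrium $(\bar x,\bar u)$ of $\rho^*$ and the coefficients
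\[
(X_j,U_j)=(1-\theta)(X_j^*,U_j^*)+\theta(X_j^\circ,U_j^\circ).
\]
The small weight on $\rho^\circ$ serves to break the attacker's ties. The operator's controller is
\begin{equation}\label{eq:controller}
u_t=\bar u+L^\circ(\wh x_t-\bar x)+\sum_{j=0}^t(U_j-L^\circ X_j)\nu_{t-j}.
\end{equation}
The coefficients in the last sum equal $(1-\theta)(U_j^*-L^\circ X_j^*)S_1S_1^T$. By Lemma~\ref{lem:sdp}, this sum is the output of a stable filter of order at most $n+r\le2n$. Substitution into~\eqref{eq:filters} gives, for any sequence $\nu$,
\begin{equation}\label{eq:transient}
\wh x_t=\bar x+\sum_{j=0}^tX_j\nu_{t-j}+\delta_t,\qquad
u_t=\bar u+\sum_{j=0}^tU_j\nu_{t-j}+L^\circ\delta_t,
\end{equation}
where $\delta_t=-(A+BL^\circ)^t\bar x$.

The detector combines the $\chi^2$ test with the classical tests of mean and whiteness~\cite{Mehra}. It raises an alarm unless
\begin{equation}\label{eq:detector}
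\max_{t}\|\nu_t\|^2\le N^{1/4},\qquad
\Big\|\frac1N\sum_{t=0}^N\nu_t\Big\|\le N^{-1/4},\qquad
\max_{0\le l\le\log N}\Big\|\frac1N\sum_{t=l}^N\nu_t\nu_{t-l}^T-\mathbf{1}_{l=0}I\Big\|\le N^{-1/4}.
\end{equation}
By Gaussian tail bounds and Chebyshev's inequality, its false alarm probability is $\beta_N=O(N^{-1/2}\log N)$.

\subsection{The Value of the Game}
\begin{theorem}[Optimal Defense]\label{thm:value}
Consider the model of Section~\ref{sec:background} under Assumption~\ref{ass:zeros}.
\begin{enumerate}
\item No sequence of defenses and levels guarantees a cost smaller than $J^*$.
\item Let $0<\theta<1$ and $\beta_N\le\alpha_N\to0$. Against the defense~\eqref{eq:controller},~\eqref{eq:detector}, not attacking is a best response, and every best response satisfies $J_D\to\mathcal{J}(\rho^\theta)$.
\end{enumerate}
Since $\mathcal{J}(\rho^\theta)\to J^*$ as $\theta\to0$, the infimum of the costs that can be guaranteed is $J^*$.
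\end{theorem}

Part~1 holds for all levels, even if the operator chooses them. Part~2 includes the case $\alpha_N=\beta_N$, in which the attacker may be detected no more often than false alarms occur. It also shows that the operator's limiting cost is the same whether or not the attacker is present. If the channel is left invertible, then (D1) is vacuous and $\bar x=0$, so one defense works for every target $x^*$.

The proof uses two lemmas. The first extracts a linear response from an arbitrary pair of strategies and shows that the attacker can test it with any steady attack. A \emph{limit response} of a sequence of defenses and attacks is a limit, along a subsequence, of
\begin{equation}\label{eq:limitresponse}
\frac1N\sum_{t=0}^{N-1}\E\begin{bmatrix}\wt x_t\\ \wt u_t\end{bmatrix}\to\begin{bmatrix}\bar x\\ \bar u\end{bmatrix},\qquad
\frac1N\sum_{t=j}^{N-1}\E\left[\begin{bmatrix}\wt x_t\\ \wt u_t\end{bmatrix}\omega_{t-j}^T\right]\to\begin{bmatrix}X_j\\U_j\end{bmatrix}\quad(j\ge0).
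\end{equation}

\begin{lemma}\label{lem:compose}
Consider defenses and attacks $\gamma$ with $\limsup_NJ_D<\infty$.
\begin{enumerate}
\item Every subsequence has a further subsequence with a limit response $\rho$. This $\rho$ is a response, and $\liminf J_D\ge\mathcal{J}(\rho)$ along that subsequence.
\item For every steady attack $\tau$, there are attacks $\gamma\oplus\tau$ with the same alarm probabilities as $\gamma$. Along any subsequence on which $\gamma$ has a limit response $\rho$,
\[
J_A(\gamma\oplus\tau)-J_A(\gamma)\to\mathcal{L}(\rho,\tau).
\]
\item Every limit response of $\gamma\oplus\tau_0$ satisfies $X_jS_0=X_j^\circ S_0$ for all $j$.
\end{enumerate}
\end{lemma}

The second lemma extracts a steady attack from arbitrary attacks that pass the test~\eqref{eq:detector}. Let $\mathcal{E}$ be the event that there is no alarm.

\begin{lemma}\label{lem:limit}
Against the defense~\eqref{eq:controller},~\eqref{eq:detector}, consider attacks with bounded $J_A$ and $\mathbb{P}(\mathcal{E})\to1$. Every subsequence has a further subsequence, deterministic times $N'\in[N-\sqrt N,N]$, and a steady attack $\tau$ such that, for every polynomial $f$ of degree at most two,
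\begin{equation}\label{eq:limit}
\frac1N\,\E\Big[\mathbf{1}_{\mathcal{E}}\sum_{t<N'}f(\wt x_t,\wt u_t)\Big]\to\E_\tau f(\wh x_t-d_t,\ u_t+\Delta e_t).
\end{equation}
On the right side, $\wh x_t$ and $u_t$ are given by~\eqref{eq:loop} for $\rho^\theta$.
\end{lemma}

\begin{IEEEproof}[Proof (Theorem~\ref{thm:value})]
For part~1, suppose that a finite cost $c$ is guaranteed, and let $\gamma$ be a best response. Put $\gamma'=\gamma\oplus\tau_0$. These attacks are feasible. By Lemmas~\ref{lem:compose} and~\ref{lem:ties}, every subsequence has a further subsequence along which $J_A(\gamma')-J_A(\gamma)\to0$. Hence $\gamma'$ is also a best response, and $\limsup J_D(\gamma')\le c$.

Let $\rho$ be a limit response of $\gamma'$. For every steady attack $\tau$, the attacks $\gamma'\oplus\tau$ are feasible, so they cannot improve on $\gamma'$ by more than $o(1)$. Thus $\mathcal{L}(\rho,\tau)\ge0$. By Theorem~\ref{thm:deter} and part~3 of Lemma~\ref{lem:compose}, $\rho$ is feasible in~\eqref{eq:design}. Therefore $c\ge\mathcal{J}(\rho)\ge J^*$.

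For part~2, note that $\rho^*$, $\rho^\circ$, and $\rho^\theta$ all satisfy (D1). The second term of~\eqref{eq:loss} vanishes for each of them, so
\begin{equation}\label{eq:mix}
\mathcal{L}(\rho^\theta,\tau)=(1-\theta)\mathcal{L}(\rho^*,\tau)+\theta\mathcal{L}(\rho^\circ,\tau)\ge0 .
\end{equation}
Not attacking is feasible. By~\eqref{eq:transient}, its cost converges to
\[
J_A^0=\trace(Q\wh P)+\|\bar x-x^*\|_Q^2+\sum_{j\ge0}\|X_j\|_Q^2 .
\]
Take any feasible attacks with bounded $J_A$, and apply Lemma~\ref{lem:limit} with $f=\|\wt x-x^*\|_Q^2$. Along the resulting subsequence,
\begin{equation}\label{eq:split}
J_A=J_A^0+\mathcal{L}(\rho^\theta,\tau)+\frac1N\,\E\sum_{t=0}^N\mathbf{1}_{\mathcal{E}^c\text{ or }t\ge N'}\|\wt x_t-x^*\|_Q^2+o(1).
\end{equation}
The two middle terms are nonnegative. Hence the attacker's infimum converges to $J_A^0$, and not attacking is a best response.

Now consider any best response, and pass to a subsequence as in Lemma~\ref{lem:limit}. Both middle terms of~\eqref{eq:split} must vanish in the limit. By~\eqref{eq:mix}, $\mathcal{L}(\rho^\circ,\tau)=0$, so $\epsilon_t\in\mathcal{S}_0$ and~\eqref{eq:tie} holds. On $\mathcal{S}_0$ we have $X_j=X_j^\circ$, and also $U_j=U_j^\circ$ because $B$ is injective. Therefore
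\[
\wh x_t-d_t=\bar x+\sum_{j\ge0}X_j\omega_{t-j},\qquad u_t+\Delta e_t=\bar u+\sum_{j\ge0}U_j\omega_{t-j}.
\]
By~\eqref{eq:limit}, the part of the operator's cost incurred on $\mathcal{E}$ before time $N'$, together with the constant $\trace(Q'\wh P)$, converges to $\mathcal{J}(\rho^\theta)$.

It remains to bound the other part. By~\eqref{eq:filters} and the injectivity of $B$, there is a constant $c_0$ with
\[
\|\wt x_t\|^2+\|\wt u_t\|^2\le c_0\left(1+\|\wt x_t-x^*\|_Q^2+\|\wt x_{t+1}-x^*\|_Q^2+\|\omega_{t+1}\|^2\right).
\]
Average this inequality over the outcomes and times for which $\mathcal{E}^c$ occurs or $t\ge N'$. The state terms contribute $o(1)$ by~\eqref{eq:split}. The other terms contribute $o(1)$ because $\mathbb{P}(\mathcal{E}^c)\to0$ and $N-N'\le\sqrt N$. Thus every subsequence has a further subsequence along which $J_D\to\mathcal{J}(\rho^\theta)$.
\end{IEEEproof}

\subsection{The Price of Deterrence}
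Let $L$ and $P_c$ be the operator's LQG gain and Riccati matrix. Put $R_c=R'+B^TP_cB$ and $A_L=A+BL$. The nominal optimal cost is $J_{\rm LQG}=\trace(Q'\wh P)+\|K\|_{P_c}^2$. Let $T$ and $W$ be the unique solutions of
\[
T=V^TQ+F^TTA_L,\qquad W=TBR_c^{-1}B^TT^T+F^TWF .
\]

\begin{corollary}\label{cor:explicit}
If the channel is left invertible and $\mathcal{S}_0=\{0\}$, then
\begin{equation}
J^*=J_{\rm LQG}+\min_\Xi\left\{\trace(\Xi^TW\Xi):\ Y=TA_LKS+W\Xi\text{ satisfies (D3)}\right\}.
\end{equation}
The optimal response has $\bar x=0$, $\bar u=0$, and $U_j^*=LX_j^*+R_c^{-1}B^TT^TF^j\Xi S^T$, where $\Xi$ is a minimizer.
\end{corollary}
\begin{IEEEproof}
Conditions (D1) and (D2) are vacuous, so the optimal equilibrium is zero. Write $U_j=LX_j+\Lambda_j$. Completing the square gives $\mathcal{J}=J_{\rm LQG}+\sum_j\|\Lambda_j\|_{R_c}^2$. Substituting the resulting $X_j$ into~\eqref{eq:Z} gives
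\[
Y=TA_LKS+\sum_{j\ge0}(F^T)^jTB\Lambda_jS .
\]
The minimum-norm sequence that produces a given attainable $Y$ has the form $\Lambda_j=R_c^{-1}B^TT^TF^j\Xi S^T$. It gives $Y=TA_LKS+W\Xi$ at cost $\trace(\Xi^TW\Xi)$.
\end{IEEEproof}

\begin{corollary}\label{cor:aligned}
If $\Gamma=0$ and $Q$ is a positive multiple of $Q'$, then $J^*=J_{\rm LQG}$ for every target $x^*$.
\end{corollary}
\begin{IEEEproof}
The LQG response minimizes $\mathcal{J}$, so it suffices to show that it is feasible in~\eqref{eq:design}. Under a steady attack, $\wt u=u$. Completing the square in~\eqref{eq:filters} gives
\[
\E(\|\wt x_t\|_{Q'}^2+\|u_t\|_{R'}^2)\ge\|K\|_{P_c}^2=\E(\|\wh x_t\|_{Q'}^2+\|u_t\|_{R'}^2).
\]
Hence $\E\|\wt x_t\|_Q^2\ge\E\|\wh x_t\|_Q^2$. The matrix $\Psi$ is injective, so the channel is left invertible and $\E d_t=0$. It follows that $\mathcal{L}\ge0$.

If $v\in\mathcal{S}_0$, then $X_j^\circ v$ minimizes the state cost from $Kv$ and uses zero input. It is therefore also the LQG trajectory from $Kv$.
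\end{IEEEproof}

Corollary~\ref{cor:aligned} applies even when all sensors are compromised. Loss of the sensors is costly only to the extent that the two players weigh the state differently.

\section{Examples}\label{sec:examples}
Consider two uncoupled loops with $A=\lambda I_2$, $0<\lambda<1$, and $B=I_2$. Let $C$ and the noise covariances be positive multiples of the identity, so that $K=\kappa I_2$ with $\kappa>0$. The attacker controls both sensors and no actuator. Let
\[
Q'=I_2,\qquad R'=\diag(r_1,r_2),\ r_1\ne r_2,\qquad Q=\begin{bmatrix}1&c\\c&1\end{bmatrix},\ |c|<1 .
\]
The LQG closed-loop poles $\lambda_1,\lambda_2$ are distinct and lie in $(0,\lambda)$. We have $V=S=I_2$, $F=\lambda I_2$, and $G=\lambda\kappa I_2$. Since $L^\circ=-\lambda I_2$, we also have $\mathcal{S}_0=\{0\}$.

For symmetric $Y$, the Hermitian extension of $s_Y$ at frequency $z$ has the matrix
\[
\frac{\lambda\kappa}{|z-\lambda|^2}\left(\lambda\kappa Q-(1-\lambda^2)Y\right).
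\]
Write $Y=Q\left(\frac{\lambda\kappa}{1-\lambda^2}I-\Phi\right)$. Then (D3) says exactly that $Q\Phi$ is symmetric and positive semidefinite. Define
\[
\varphi_i=\frac{\kappa(\lambda-\lambda_i)}{(1-\lambda^2)(1-\lambda\lambda_i)},\qquad
\pi_i=(1-\lambda^2)(1-\lambda\lambda_i)^2(R_c)_{ii}.
\]
The LQG controller has $\Phi=\Phi_0=\diag(\varphi_1,\varphi_2)$, with $\varphi_1\ne\varphi_2$.

First, the LQG controller is not deterrent for any $c\ne0$, because $Q\Phi_0$ is not symmetric. A small rotation of the innovations lowers the attacker's cost and is invisible to every detector. No nonzero attack has zero bias here, so an analysis restricted to zero bias would find no attack at the false alarm rate.

Second, $W=Q\diag(\pi_1^{-1},\pi_2^{-1})Q$. By Corollary~\ref{cor:explicit}, $J^*-J_{\rm LQG}$ is the minimum of $\|\Phi-\Phi_0\|_{\diag(\pi_1,\pi_2)}^2$ over the matrices $\Phi$ allowed by (D3). For small $|c|$, only the symmetry constraint $\Phi_{12}+c\Phi_{22}=c\Phi_{11}+\Phi_{21}$ is active. Projection onto this hyperplane gives
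\begin{equation}
J^*=J_{\rm LQG}+\frac{c^2}{1+c^2}\,\frac{\pi_1\pi_2}{\pi_1+\pi_2}\,(\varphi_1-\varphi_2)^2 .
\end{equation}
For small $c\neq0$, the minimizing $\Phi$ has nonzero off-diagonal entries. The optimal defense thus couples the two loops, although neither the plant nor the operator's cost does.

\section{Conclusion}\label{sec:conclusion}
We found the long-run value of the game between the operator of a linear Gaussian CPS and a stealthy attacker with a known quadratic control objective. Among all controllers and detectors, the value is approached by a linear controller and a whiteness test. The test confines the attacker to attacks that asymptotically preserve the second moments of the innovations, and the controller makes those attacks unprofitable. Our results do not cover attack channels with zeros on the unit circle, attackers who cannot observe the inputs, or an operator who does not know the attacker's weight $Q$.

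\appendix
\subsection{Proof of Lemma~\ref{lem:reduce}}
\begin{IEEEproof}
Write~\eqref{eq:channel} as $g_{t+1}=\wt Ag_t+\wt Be_t$ and $\epsilon_t=\Psi e_t-Cg_t$, where $\wt A=A-AKC$ and $\wt B=AK\Psi-\Gamma$. Row and column operations turn the system matrix of this channel into the matrix of Assumption~\ref{ass:zeros}.

We use the following facts from geometric control~\cite[Ch.~7]{Trentelman}. The states from which $\epsilon$ can be held at zero for $n$ steps form a subspace $\mathcal{V}^*$, and from these states it can be held at zero forever. There is a matrix $E$ such that $\mathcal{V}^*$ is invariant under $A_E=\wt A+\wt BE$ and $(\Psi E-C)\mathcal{V}^*=0$. Let $\mathcal{R}^*$ be the smallest $A_E$-invariant subspace containing $\mathcal{V}^*\cap\wt B\mathscr{N}(\Psi)$. Then $E$ can be chosen to make $A_E$ stable on $\mathcal{R}^*$, and the eigenvalues of $A_E$ on $\mathcal{V}^*/\mathcal{R}^*$ are the invariant zeros. By Assumption~\ref{ass:zeros}, $\mathcal{V}^*=\mathcal{V}\oplus\mathcal{V}_u$, where these are the stable and antistable invariant subspaces and $\mathcal{R}^*\subseteq\mathcal{V}$.

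Let $\mathcal{F}=\{f:\wt Bf\in\mathcal{V}\}$. Take for $S$ an orthonormal basis of $\Psi\mathcal{F}$. Choose $E_1$ with columns in $\mathcal{F}$ and $\Psi E_1=S$, and take for $E_2$ a basis of $\mathcal{F}\cap\mathscr{N}(\Psi)$. Let $V$ be an orthonormal basis of the reachable subspace of $(A_E,\wt B[E_1\ E_2])$, which lies in $\mathcal{V}$. Set
\[
F=V^TA_EV,\qquad G=V^T\wt BE_1,\qquad H=V^T\wt BE_2 .
\]
Part~1 follows by substitution.

For part~2, we use the following observation about a steady attack. Suppose that $h_t$ is a linear function of $g_t$, and that $h_t=\sum_{j\ge0}O_j\epsilon_{t+j}$ with summable matrices $O_j$. Then
\[
\sum_{j\ge0}O_j\nu_{t+j}=h_t+\sum_{j\ge0}O_j\omega_{t+j}.
\]
The two sums have the same second moment, and $h_t$ is orthogonal to the sum on the right. Hence $h_t=0$.

Regard the component of $g_t$ orthogonal to $\mathcal{V}^*$ as a linear function of $(g_t,e_t,\dots,e_{t+n-1})$. It vanishes whenever $\epsilon_t,\dots,\epsilon_{t+n-1}$ do, so it is a linear function of these biases. The observation gives $g_t\in\mathcal{V}^*$ for all $t$.

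Put $f_t=e_t-Eg_t$. Then $\epsilon_t=\Psi f_t$ and $\wt Bf_t=g_{t+1}-A_Eg_t\in\mathcal{V}^*$. The $\mathcal{V}_u$-component of $\wt Bf_t$ vanishes whenever $\Psi f_t=0$, so it equals $O\epsilon_t$ for some matrix $O$. The $\mathcal{V}_u$-component $h_t$ of $g_t$ thus satisfies $h_{t+1}=A_uh_t+O\epsilon_t$, with $A_u^{-1}$ stable. By stationarity, $h_t=-\sum_{j\ge0}A_u^{-j-1}O\epsilon_{t+j}$, and the observation gives $h_t=0$.

We conclude that $g_t\in\mathcal{V}$ and $f_t\in\mathcal{F}$, so $f_t=E_1\eta_t+E_2a_t$ for unique $\eta_t,a_t$. Since $A_E$ is stable on $\mathcal{V}$ and $g$ is stationary, $g_t=\sum_{j\ge0}A_E^j\wt Bf_{t-1-j}\in\mathscr{R}(V)$.

For part~3, a nonzero input $a$ with $\eta=0$ gives a nonzero attack with zero bias. Conversely, the first nonzero value $e$ of such an attack satisfies $\Psi e=0$ and $\wt Be\in\mathcal{V}^*$. Then $\wt Be\in\mathcal{R}^*$, so $e\in\mathcal{F}\cap\mathscr{N}(\Psi)$.
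\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:ties}}
\begin{IEEEproof}
Apply a steady attack to the closed loop $\rho^\circ$. The pair $\wt x=\wh x-d$, $\wt u=u+\Delta e$ is stationary and satisfies~\eqref{eq:filters}. Moreover, $\wt u_t-L^\circ\wt x_t$ differs by a constant from $m_t=\Delta e_t+L^\circ d_t$. The Bellman equation for $P^\circ$ is
\[
\|x\|_Q^2+\|Ax+Bu\|_{P^\circ}^2=\|x\|_{P^\circ}^2+\|u-L^\circ x\|_{B^TP^\circ B}^2 .
\]
Applying it to the centered processes gives
\[
\mathcal{L}(\rho^\circ,\tau)=\left(\|\E\wt x_t-x^*\|_Q^2-\|\bar x^\circ-x^*\|_Q^2\right)+\E\|m_t-\E m_t\|_{B^TP^\circ B}^2 .
\]
Both terms are nonnegative, because $\E\wt x_t$ is an equilibrium.

If both vanish, then $\E d_t=0$. Taking means in~\eqref{eq:channel} gives $\Delta\E e_t=0$, so $m_t=0$. Thus $d_t=(A+BL^\circ)d_{t-1}+K\epsilon_t$, which proves~\eqref{eq:tie}.

Let $\mathcal{P}$ be the projector onto the orthogonal complement of $\mathscr{R}\left(\left[\begin{smallmatrix}\Delta\\ \Psi\end{smallmatrix}\right]\right)$, and put
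\[
O_j=\mathcal{P}\begin{bmatrix}-U_j^\circ\\ CX_j^\circ+\mathbf{1}_{j=0}(I-CK)\end{bmatrix}.
\]
The channel equations give $\Psi e_t=Cd_t+(I-CK)\epsilon_t$. Consequently, \eqref{eq:S0} holds for some input exactly when $O_jv=0$ for all $j$. For the same reason, \eqref{eq:tie} implies $\sum_{j\ge0}O_j\epsilon_{t-j}=0$.

We show by induction that $O_j\epsilon_t=0$. Suppose that this holds for all indices below $j$. Then $\sum_{i\ge j}O_i\epsilon_{t+j-i}=0$, and correlating with $\omega_t$ gives $O_j\E[\epsilon_t\omega_t^T]=0$. Since $\nu_t$ and $\omega_t$ have equal covariances,
\[
\E[\epsilon_t\epsilon_t^T]=-\E[\epsilon_t\omega_t^T]-\E[\omega_t\epsilon_t^T].
\]
Hence $\E\|O_j\epsilon_t\|^2=0$. This proves $\epsilon_t\in\mathcal{S}_0$.

For part~2, let $\epsilon_t=S_0(o_t'-S_0^T\omega_t)$, where $o'$ is white and independent of $\omega$. The input in~\eqref{eq:S0} is unique, linear in $v$, and exponentially decaying. Superposing these inputs gives a steady attack $\tau_0$ that satisfies~\eqref{eq:tie}. For this attack, \eqref{eq:loss} becomes
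\[
\mathcal{L}(\rho,\tau_0)=2\sum_{j\ge0}\trace\left((X_j^\circ S_0-X_jS_0)^TQX_j^\circ S_0\right).
\]
This is zero, because $(X_j^\circ S_0)$ is the minimum-norm element of the affine space of square-summable trajectories that start at $KS_0$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:sdp}}
\begin{IEEEproof}
The equilibrium appears only in (D1) and contributes $J_0$. The columns $(X_jS_0,U_jS_0)$ are prescribed, satisfy (D2), and contribute $J_1$.

A square-summable solution $z$ of the second equation of~\eqref{eq:aux} is necessarily given by the series in~\eqref{eq:Z}. Thus, for fixed $Z=Z_1$, the columns of $(X_jS_1,U_jS_1,Z_{j+1}S_1)$ range separately over the solutions of~\eqref{eq:aux} with initial values given by the columns of $(KS_1,ZS_1)$. Condition (D3) involves only $Z$. Minimizing over each column gives~\eqref{eq:sdp}.

The minimizer for~\eqref{eq:aux} is the minimum-norm point of a closed affine space. It is therefore unique and linear in $(x_0,z_1)$. Its tail is the minimizer from $(x_1,z_2)$, since otherwise we could replace the tail and lower the cost. Hence $(x_{j+1},z_{j+2})$ and $u_j$ are fixed linear functions of $(x_j,z_{j+1})\in\mathcal{W}$. All trajectories of this system are square-summable, so it is stable.
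\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:compose}}
\begin{IEEEproof}
The bound on $J_D$ and~\eqref{eq:filters} give $\E\sum_{t\le N}\|\wt x_t\|^2=O(N)$. The constant $1$ and the coordinates of $\omega$ are orthonormal. By the inequalities of Bessel and Jensen, the value of $\mathcal{J}$ at the averages in~\eqref{eq:limitresponse} is at most $J_D$. A diagonal argument gives a convergent subsequence, and Fatou's lemma gives $\mathcal{J}(\rho)\le\liminf J_D$. We have $\E[\wt x_t\omega_t^T]=K$. Averaging~\eqref{eq:filters} against $1$ and $\omega_{t-j}$ gives the other equations of a response, with boundary errors $O(N^{-1/2})$. This proves part~1.

For part~2, the attacker first simulates $\tau$ with a fresh seed. The variables of $\tau$ at negative times are drawn privately. At time $t\ge0$, the remaining variables are drawn from their conditional law given the past and the true innovation $\omega_t$. This reproduces the law of $\tau$, because $\omega_t$ is independent of the past under $\tau$. We write $\nu'$ for its white output and $d$ for its stationary gap.

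The attacker feeds the inputs $(\eta_t,a_t)$ of $\tau$ into~\eqref{eq:reduced} from the zero state. By Lemma~\ref{lem:reduce}, this gives a solution $(g',e',d')$ of~\eqref{eq:channel} with $g_0'=0$, with bias $\nu'-\omega$, and with
\[
d_t'=d_t-VF^t\zeta_0 .
\]
The attacker then runs $\gamma$ on the fictitious measurements $\wt y_t'=\wt y_t+\Psi e_t'$ and the observed inputs $u$. If $\gamma$ outputs $e_t^\gamma$, the attacker applies $e_t=e_t^\gamma+e_t'$. This defines $\gamma\oplus\tau$.

Put $\wt x_t'=\wt x_t+d_t'$ and $\wt x_{t|t-1}'=\wt x_{t|t-1}+g_t'$. From~\eqref{eq:channel},
\[
\wt y_t'=C\wt x_{t|t-1}'+\nu_t',\qquad
\wt x_t'=\wt x_{t|t-1}'+K\nu_t',\qquad
\wt x_{t+1|t}'=A\wt x_t'+Bu_t+\Gamma e_t^\gamma,\qquad
y_t=\wt y_t'+\Psi e_t^\gamma .
\]
These are the equations of the original play under $\gamma$, with $\nu'$ in place of $\omega$. The sequence $\nu'$ is white and independent of the two original seeds. Thus $(\nu',\wt x',y,u)$ and the seeds have the joint law that $(\omega,\wt x,y,u)$ and the seeds had originally. In particular, the alarm probability is unchanged, and
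\[
J_A(\gamma\oplus\tau)-J_A(\gamma)=\frac1N\sum_{t=0}^N\E\left[\|d_t'\|_Q^2-2(\wt x_t'-x^*)^TQd_t'\right].
\]

Replacing $d'$ by $d$ changes this expression by $O(N^{-1/2})$. Let $D_j=\E[d_t\nu_{t-j}'^T]$, which is a square-summable sequence. The variable $\wt x_t'$ is a function of $\nu_0',\dots,\nu_t'$ and the original seeds. Since $\tau$ is Gaussian and independent of these seeds, the conditional mean of $d_t$ given those variables is $\E d_t+\sum_{j\le t}D_j\nu_{t-j}'$. Therefore
\[
\E[(\wt x_t'-x^*)^TQd_t]=(\E_\gamma\wt x_t-x^*)^TQ\,\E d_t+\sum_{j=0}^t\trace\left(\E_\gamma[\wt x_t\omega_{t-j}^T]^TQD_j\right),
\]
where $\E_\gamma$ refers to the original play. The averages in~\eqref{eq:limitresponse} are bounded in $\ell^2$ and converge for each $j$, so they converge weakly. Averaging over $t$ gives the limit $\mathcal{L}(\rho,\tau)$.

For $\tau=\tau_0$, the sequence $S_0^T\omega$ is independent of $\nu'$ and the original seeds, and hence of $\wt x'$. By~\eqref{eq:tie}, for fixed $j$ and $t\to\infty$,
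\[
\E[\wt x_t\omega_{t-j}^T]S_0=-\E[d_t'\omega_{t-j}^T]S_0\to X_j^\circ S_0 .
\]
This proves part~3.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:limit}}
\begin{IEEEproof}
On $\mathcal{E}$, we have $\sum_t\|\nu_t\|^2=O(N)$, and by~\eqref{eq:transient} the same bound holds for $\wh x$. The bound on $J_A$ gives $\E\sum_t\|\wt x_t\|^2=O(N)$. Hence $\E[\mathbf{1}_{\mathcal{E}}\sum_{t\le N}\|\cdot\|^2]=O(N)$ for each of $d$, $\epsilon$, and $g$. The same holds for $e_t$ with $t<N$, because~\eqref{eq:channel} determines $\Gamma e_t$ and $\Psi e_t$.

Choose an integer $N'\in[N-\sqrt N,N]$ with $\E[\mathbf{1}_{\mathcal{E}}\|g_{N'}\|^2]=O(\sqrt N)$. Define $\chi_t=(1,\omega_t,\nu_t,g_t,e_t)$ for $0\le t<N'$, and $\chi_t=0$ for all other $t$. The matrices
\[
R_l^N=\frac1N\,\E\Big[\mathbf{1}_{\mathcal{E}}\sum_{t}\chi_t\chi_{t-l}^T\Big],\qquad l\in\mathbb{Z},
\]
form a uniformly bounded positive semidefinite sequence. Along a subsequence, they converge for every $l$. In the limit, the first coordinate has autocorrelation $1$ at every lag, so it acts as the constant $1$. The limits are therefore the first and second moments of a stationary Gaussian process $\tau=(\omega,\nu,g,e)$. We check that $\tau$ is a steady attack.

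The truncated sequences satisfy~\eqref{eq:channel} except at $t=N'-1$, where the residual is $g_{N'}$. Its contribution to the average square is $O(N^{-1/2})$, so $\tau$ satisfies~\eqref{eq:channel}. The test~\eqref{eq:detector} makes $\nu$ white in the limit, since the omitted times $t\ge N'$ contribute only $O(N^{3/4})$ to each sum on $\mathcal{E}$. The law of large numbers in $L^2$ and $\mathbb{P}(\mathcal{E})\to1$ make $\omega$ white in the limit.

To check causality, fix $l\ge1$. Let $\mathcal{M}=\sum_{t<N'}\omega_t\chi_{t-l}^T$ and $\mathcal{A}=\sum_t\|\chi_t\|^2$. On the event $\{\mathcal{A}\le N^{3/2}\}$, the sum $\mathcal{M}$ agrees with the martingale in which term $t$ is kept only if $\sum_{s\le t-l}\|\chi_s\|^2\le N^{3/2}$. This martingale has second moment at most $pN^{3/2}$, so the event contributes $O(N^{3/4})$ to $\E[\mathbf{1}_{\mathcal{E}}\|\mathcal{M}\|]$. The remaining event $\mathcal{E}'=\mathcal{E}\cap\{\mathcal{A}>N^{3/2}\}$ has probability $O(N^{-1/2})$ by Markov's inequality. Thus
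\[
\E[\mathbf{1}_{\mathcal{E}'}\|\mathcal{M}\|]\le\left(\E[\mathbf{1}_{\mathcal{E}}\mathcal{A}]\right)^{1/2}\Big(\E\Big[\mathbf{1}_{\mathcal{E}'}\sum_t\|\omega_t\|^2\Big]\Big)^{1/2}=o(N).
\]
Under $\tau$, then, $\omega_t$ is uncorrelated with all earlier variables. Since $\tau$ is Gaussian, it is independent of them.

Finally, by~\eqref{eq:transient}, for $0\le t<N'$ the pair $(\wt x_t,\wt u_t)=(\wh x_t-d_t,u_t+\Delta e_t)$ is a fixed causal filter of $\chi$, up to an exponentially decaying deterministic term. The coefficients of this filter are summable, so the limiting second moments of its output are those of the same filter applied to $\tau$. Only the part of the filter acting on $\nu$ has memory. On $\mathcal{E}$, its output at times $t\ge N'$ therefore has total energy $O(N^{1/4})$, which is negligible. This proves~\eqref{eq:limit}.
\end{IEEEproof}

\end{document}
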